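\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhoScan}{\rho_{\mathrm{scan}}}

\title{Degree-Three Tensor Concentration and Change-Point Recovery\\via a Single Linear Form}
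\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order changes in a density on $[-1,1]^d$ can be located by scanning the CUSUM of a Legendre feature tensor $H_3$. Zhang and Chen proved this from a weighted tensor Bernstein inequality, which they derived from product-ensemble hypercontractivity and sub-Weibull concentration. We give an elementary proof that uses neither. For a unit vector $u$, the contraction $H_3(x)[u,u,u]$ is a cubic with bounded coefficients in one linear form $\xi$. This form is sub-Gaussian and never exceeds $\sqrt{3(d+1)}$. Bounding one of the three factors of $\xi^3$ deterministically makes the ordinary Chernoff argument applicable, and gives
\[
 \Bigl\|\sum_iw_i\{H_3(X_i)-\E H_3(X_i)\}\Bigr\|_{\inj}
 \lesssim\sqrt{L(d+x)}\,\|w\|_2+\sqrt d\,(d+x)\|w\|_\infty
\]
with probability at least $1-2\ee^{-x}$, for independent observations with densities at most $L$. This contains the original inequality and improves its second term. We also give a short proof of the resulting multiple-change theorem, for the same algorithm and at the same rate, under a single threshold condition with explicit constants.
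\end{abstract}

\section{Introduction}
\label{sec:intro}

Statistics that detect skewness or three-way interactions are cubic in the data, and cubic statistics have heavy tails. In high dimension they need not be sub-exponential at any dimension-free scale. Their analysis therefore usually calls for tools beyond the exponential-moment method.

\citet{zhang2026} meet this difficulty in nonparametric change-point detection. They encode the degree-three projection of a density as the mean of a symmetric tensor $H_3(X)$ on $\R^p$, $p=d+1$, and scan its CUSUM over seeded intervals. Their main result has a stochastic part, the weighted tensor Bernstein inequality (their Theorem~4.2), and a statistical conclusion, recovery of all changes (their Theorem~5.2). The stochastic part passes through an isometry, three hypercontractivity propositions of \citet{mossel2010}, the moment characterization of the $\psi_{2/3}$ norm, and the weighted sub-Weibull inequality of \citet{kuchibhotla2022} and \citet{bong2023}, before a net argument.

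We prove both theorems from the definitions. The starting observation is that a dimension-free tail bound is more than the problem needs. The union bound over a net is taken at a level $\rho\ge p$, where a sub-exponential scale of $\sqrt p$ costs only $\sqrt p\,\rho\le\rho^{3/2}$. The right side is exactly the term allowed by the theorem. That scale is available because a contraction of $H_3$ is essentially $\xi^3$, where $\xi$ is sub-Gaussian and
\[
 |\xi|^3\le\sqrt{3p}\,\xi^2 .
\]

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{An elementary tensor deviation bound.} Theorem~\ref{thm:bernstein} follows from one polynomial identity, Taylor's formula, Markov's inequality and the volume bound for a net. No hypercontractivity, Orlicz norm, truncation or chaining is used. The coefficient of $\|w\|_\infty$ drops from $\sqrt L\rho^{3/2}$ to $\sqrt p\,\rho$.
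\item \textbf{A short recovery proof.} For Theorem~\ref{thm:multiple}, all estimates are made on fixed seeds, without reference to the recursion. The induction then records only the two changes near which a call begins and ends. The padding in the algorithm is never clipped, and two of the three original signal conditions follow from the remaining one.
\end{enumerate}
No result of \citet{zhang2026} is assumed.

\paragraph{Related work.}
The model, feature tensor, scores and algorithm are those of \citet{zhang2026}, whose proofs are the only earlier ones we know for these two theorems. Our identity \eqref{eq:identity} regroups the power-sum expansion that they use for fast computation. The population CUSUM formula, the use of Bessel's inequality for the score, and the division into inactive seeds, isolating seeds and padded localization also appear in their paper. That style of segmentation argument goes back to \citet{fryzlewicz2014}, \citet{baranowski2019} and \citet{kovacs2023}.

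Bounding an exponential moment through $\E Y^2\ee^{|\lambda Y|}$ is the usual step in truncation arguments for heavy tails \citep{nagaev1979,bakhshizadeh2023}. What we add is that the cube $[-1,1]^d$ already truncates the contractions of $H_3$ at the right level. Combining scalar concentration with a net is standard for covariance matrices \citep{adamczak2010,vershynin2018} and for tensors \citep{tomioka2014,tang2026}. Effective-rank bounds for i.i.d.\ simple tensors have been proved by variational methods \citep{zhivotovskiy2024}, generic chaining \citep{alghattas2025}, and matrix deviation with chaining \citep{abdalla2026}. They concern a different statement, and we do not use them. \citet{luo2026} detect changes in the raw moment tensors of $(1,X)$ under dependence, with a different seeded algorithm.

\section{The feature tensor as a cubic in one linear form}
\label{sec:representation}

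Throughout, $C$ and $c$ are positive universal constants that may change between occurrences.

\subsection{Legendre feature tensor}
Write $\mu$ for the uniform probability measure on $[-1,1]^d$. All densities are relative to $\mu$. The first normalized Legendre polynomials are
\[
 \phi_0=1,\qquad \phi_1(x)=\sqrt3\,x,\qquad
 \phi_2(x)=\tfrac{\sqrt5}{2}(3x^2-1),\qquad
 \phi_3(x)=\tfrac{\sqrt7}{2}(5x^3-3x).
\]
Number the coordinates of $\R^p$ by $0,\ldots,d$. The feature $H_3(x)$ is the symmetric order-three tensor with cubic form
\begin{equation}
 H_3(x)[u,u,u]=\sum_{\alpha_0+\cdots+\alpha_d=3}
 \sqrt{\frac{3!}{\alpha_0!\cdots\alpha_d!}}\;
 u_0^{\alpha_0}\prod_{j=1}^d\phi_{\alpha_j}(x_j)\,u_j^{\alpha_j},
 \label{eq:H3}
\end{equation}
where the $\alpha_j$ are nonnegative integers. This is Definition~2.1 of \citet{zhang2026}, contracted with $u^{\otimes3}$.

\subsection{Pointwise envelope}
Put $y(x)=(1,\sqrt3\,x_1,\ldots,\sqrt3\,x_d)\in\R^p$.

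\begin{proposition}[One-form envelope]
\label{prop:envelope}
There is a universal $C_*$ such that, for all $x\in[-1,1]^d$ and all unit vectors $u\in\R^p$,
\[
 |H_3(x)[u,u,u]|\le C_*(1+\xi^2)^{3/2},
 \qquad \xi=\langle y(x),u\rangle .
\]
\end{proposition}
The proof, in Appendix~\ref{app:representation}, compares three kinds of coefficients.

\section{Tensor CUSUMs and scores}
\label{sec:method}

\subsection{Model and scores}
The observations $X_1,\ldots,X_n$ are independent, and $X_i$ has density $f_k$ when $\eta_k<i\le\eta_{k+1}$, for integers $0=\eta_0<\cdots<\eta_{K+1}=n$. For $1\le k\le K$ put
\[
 D_k=\E_{f_k}H_3(X)-\E_{f_{k-1}}H_3(X),\qquad \kappa_k=\|D_k\|_\F>0 .
\]
The smallest jump is $\kappa=\min_k\kappa_k$, and the smallest spacing is $\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1})$.

Fix a rank $r$. For the \emph{full} method, a frame is any orthonormal $r$-tuple in $\R^p$. For the \emph{diagonal} method, it is an $r$-tuple of distinct coordinate vectors with indices in $\{1,\ldots,d\}$. In both cases the score is
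\[
 S(T)=\sup_{\text{frames }(u_1,\ldots,u_r)}\Bigl\{\sum_{j=1}^rT[u_j,u_j,u_j]^2\Bigr\}^{1/2}.
\]
The injective norm $\|T\|_\inj$ is the supremum of $|T[u,v,z]|$ over unit vectors $u,v,z$.

\begin{assumption}[Bounded densities and orthogonally decomposable jumps]
\label{ass:main}
Each $f_k$ is at most $L$. Each $D_k$ is a linear combination of $u_1^{\otimes3},\ldots,u_r^{\otimes3}$ for some frame, which may depend on $k$.
\end{assumption}

\begin{proposition}[Score properties]
\label{prop:score}
The score $S$ is a seminorm, and $S(D_k)=\kappa_k$ under Assumption~\ref{ass:main}. Moreover $S(T)\le\sqrt r\|T\|_\inj$, and $S(T)\le\sqrt r\max_{j\ge1}|T_{jjj}|$ for the diagonal method.
\end{proposition}

\subsection{CUSUM tensor and population tent}
For integers $s<t<e$, let $m=e-s$ and $\omega(t)=\sqrt{(t-s)/(e-t)}$. The CUSUM tensor, its mean and the scan statistic are
\begin{equation}
 \widehat C_{s,e}^t=\frac1{\sqrt m}\Bigl\{\omega(t)\sum_{i=t+1}^eH_3(X_i)-\frac1{\omega(t)}\sum_{i=s+1}^tH_3(X_i)\Bigr\},
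 \quad C_{s,e}^t=\E\widehat C_{s,e}^t,
 \quad \widehat W_{s,e}^t=S(\widehat C_{s,e}^t).
 \label{eq:cusum}
\end{equation}
The weights in \eqref{eq:cusum} sum to zero and satisfy $\|w\|_2=1$ and $\|w\|_\infty\le\min\{t-s,e-t\}^{-1/2}$. A point is \emph{central} in $(s,e]$ if it is at distance at least $m/4$ from both endpoints.

\begin{lemma}[Population tent]
\label{lem:tent}
We have $C_{s,e}^t=\sum_{k:\,s<\eta_k<e}a_{\eta_k}(t)D_k$, where
\[
 a_\eta(t)=m^{-1/2}\min\{(e-\eta)\,\omega(t),\ (\eta-s)/\omega(t)\}.
\]
With $b=\min\{\eta-s,e-\eta\}$,
\begin{align}
 a_\eta(\eta)&\ge\sqrt{3m}/4&&\text{if $\eta$ is central},\label{eq:peak}\\
 a_\eta(t)&\le b\sqrt{3/m}&&\text{if $t$ is central},\label{eq:edge}\\
 a_\eta(\eta)-a_\eta(t)&\ge b\,m^{-3/2}|t-\eta|&&\text{for all $s<t<e$}.\label{eq:slope}
\end{align}
\end{lemma}
Proposition~\ref{prop:score} and Lemma~\ref{lem:tent} are proved in Appendix~\ref{app:score}.

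\section{Tensor deviation inequalities}
\label{sec:concentration}

\subsection{Directional exponential moments}
\begin{lemma}[Directional bound]
\label{lem:mgf}
Let $X$ have density at most $L$, let $u$ be a unit vector, and put $Y=H_3(X)[u,u,u]$. Then
\[
 \E\,\ee^{\lambda(Y-\E Y)}\le\ee^{CL\lambda^2}
 \qquad\text{for }|\lambda|\le c/\sqrt p .
\]
\end{lemma}
The dimension restricts the range of $\lambda$ but does not enter the variance factor.

\subsection{Weighted injective-norm concentration}
\begin{theorem}[Weighted tensor Bernstein inequality]
\label{thm:bernstein}
Let $X_1,\ldots,X_N$ be independent, with possibly different densities, each at most $L$. Fix $w\in\R^N$ and $0<\delta<1$, and put $\rho=3p\log17+\log(2/\delta)$. With probability at least $1-\delta$,
\begin{equation}
 \Bigl\|\sum_{i=1}^Nw_i\{H_3(X_i)-\E H_3(X_i)\}\Bigr\|_\inj
 \le C\bigl\{\sqrt{L\rho}\,\|w\|_2+\sqrt p\,\rho\,\|w\|_\infty\bigr\}.
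 \label{eq:bernstein}
\end{equation}
\end{theorem}
Since $p\le\rho$ and necessarily $L\ge1$, the right side is at most
$C\sqrt L\{\sqrt\rho\|w\|_2+\rho^{3/2}\|w\|_\infty\}$.
This is the bound of \citet[Theorem~4.2]{zhang2026}, for every $N$, $d$, $L$, $w$ and $\delta$. The proof is in Appendix~\ref{app:concentration} and does not use Section~\ref{sec:method}.

\begin{corollary}[Uniform score error]
\label{cor:uniform}
Suppose all densities are at most $L$. Let $\cG$ be a deterministic family of at most $M$ triples $(s,t,e)$, each with $\min\{t-s,e-t\}\ge\ell$, and put $\rhoScan=3p\log17+\log(2M/\delta)$. With probability at least $1-\delta$,
\begin{equation}
 |\widehat W_{s,e}^t-S(C_{s,e}^t)|\le\eps\qquad\text{for all }(s,t,e)\in\cG,
 \label{eq:event}
\end{equation}
where $\eps=C\sqrt r\{\sqrt{L\rhoScan}+\rhoScan\sqrt{p/\ell}\}$ for the full method and $\eps=\sqrt{14r\log(2dM/\delta)}$ for the diagonal method.
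\end{corollary}

\section{Localization of multiple change points}
\label{sec:localization}

\subsection{The seeded algorithm}
Fix an integer scale $h\ge2$ and a threshold $\tau$. For $j\ge0$ let $\ell_j=\min(2^jh,n)$. The \emph{seeds} are the intervals $(u,u+\ell_j]\subset(0,n]$ with $u$ a multiple of $\lfloor\ell_j/2\rfloor$, and the \emph{base seeds} are those of length $h$. A seed $(u,v]$ is \emph{active} if $\widehat W_{u,v}^t>\tau$ for some central integer $t$. The padding $g$ is $h/8$, rounded in either direction to a positive integer. Thus $|g-h/8|<1$ and $h/16\le g\le h/2$.

Algorithm~1 of \citet{zhang2026} starts from $(0,n]$. A call on $(s,e]$ proceeds as follows; our analysis allows any rule for breaking ties.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item Stop if $(s,e]$ contains no active seed. Otherwise select a shortest one, $(u,v]$.
\item Put $u^+=\max\{s,u-g\}$ and $v^+=\min\{e,v+g\}$. Report a maximizer $\widehat b$ of $\widehat W_{u^+,v^+}^t$ over integers $u^++g\le t\le v^+-g$.
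\item Make calls on $(s,\widehat b]$ and $(\widehat b,e]$.
\end{enumerate}

\subsection{Recovery theorem}
Let $\cG_h$ consist of the triples $(u,t,v)$ with $t$ central in a seed $(u,v]$, and the triples $(u-g,t,v+g)$ within $[0,n]$ for which $(u,v]$ is a base seed and $u\le t\le v$. Corollary~\ref{cor:uniform} applies to $\cG_h$ with $\ell=h/16$.

\begin{theorem}[Multiple-change recovery]
\label{thm:multiple}
Suppose Assumption~\ref{ass:main} holds, $h\le3\Delta/4$, and
\begin{equation}
 200\,\eps\le\tau\le\kappa\sqrt h/4 .
 \label{eq:threshold}
\end{equation}
Whenever \eqref{eq:event} holds for $\cG_h$, the algorithm reports exactly $K$ points $\widehat\eta_1<\cdots<\widehat\eta_K$, and
\[
 |\widehat\eta_k-\eta_k|\le R_k:=\frac{50\sqrt h\,\eps}{\kappa_k},\qquad k=1,\ldots,K .
\]
In particular, this has probability at least $1-\delta$ if $\eps$ is at least the value in Corollary~\ref{cor:uniform}.
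\end{theorem}

This gives Theorem~5.2 of \citet{zhang2026} for both scores, with $C_{\mathrm{loc}}=50$, $C_0=200$ and $c_0=1/4$ in their notation. Their scan family contains $\cG_h$, and their error level is at least ours up to its unspecified universal constant. Their two further conditions need not be assumed, since \eqref{eq:threshold} already gives $\kappa\sqrt h\ge800\eps$ and $R_k\le h/16$.

The proof, in Appendix~\ref{app:multiple}, shows that every active seed contains a whole window $[\eta_k-R_k,\eta_k+R_k]$ in its interior. A split anywhere in that window therefore prevents it from being detected again.

\section{Discussion and limitations}
\label{sec:discussion}

The concentration argument uses two properties of $y(X)$: sub-Gaussian marginals, and a deterministic bound of order $\sqrt p$ on its length. The second comes from the compact support in the model, so unbounded observations would need an extra step. The density bound is used once, and Remark~\ref{rem:log} shows that its cost can be reduced to a power of $1+\log L$.

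We bypass, and do not reprove, the dimension-free $\psi_{2/3}$ bound for arbitrary tensor directions in \citet[Lemma~4.1]{zhang2026}. That lemma is also used in their cross-fitted refinement. The refinement, the minimax lower bound and the mixing extension are separate results and are not treated here.

\appendix

\section{Proof of the pointwise envelope}
\label{app:representation}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Let $(y_j,y_j',y_j'')=(\phi_1(x_j),\phi_2(x_j),\phi_3(x_j))$ for $j\ge1$, and $y_0=y_0'=y_0''=1$. For distinct $i,j,k\in\{0,\ldots,d\}$, the coefficients of $u_iu_ju_k$, $u_j^2u_k$ and $u_j^3$ in \eqref{eq:H3} are $\sqrt6\,y_iy_jy_k$, $\sqrt3\,y_j'y_k$ and $y_j''$. Comparing these three coefficients shows that
\begin{equation}
 H_3(x)[u,u,u]=\frac{\xi^3}{\sqrt6}+\xi\sum_{j=0}^d\beta_ju_j^2+\sum_{j=0}^d\gamma_ju_j^3,
 \label{eq:identity}
\end{equation}
where $\beta_j=\sqrt3\,y_j'-3y_j^2/\sqrt6$ and $\gamma_j=y_j''-y_j^3/\sqrt6-\beta_jy_j$. These numbers are bounded by a universal constant because $|x_j|\le1$. So are both sums in \eqref{eq:identity}, since $\sum_j|u_j|^3\le\sum_ju_j^2=1$.
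\end{proof}

\section{Score properties and population geometry}
\label{app:score}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
The tensors $u_j^{\otimes3}$ of a frame are orthonormal. Hence $S(T)$ is a supremum of Frobenius norms of orthogonal projections of $T$. It is therefore a seminorm bounded by $\|T\|_\F$, with equality when one of the projections fixes $T$, as it does for $T=D_k$. The last two bounds hold term by term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tent}]
On $(s,e]$, the mean of $H_3(X_i)$ is a constant plus $\sum_{k:\,s<\eta_k<e}D_k\mathbf 1\{i>\eta_k\}$. The weights sum to zero, so the constant drops out, and a step at $\eta$ contributes $\sum_{i>\eta}w_i=-\sum_{i\le\eta}w_i$. This equals $(e-\eta)\omega(t)/\sqrt m$ for $t\le\eta$ and $(\eta-s)/\{\omega(t)\sqrt m\}$ for $t\ge\eta$. The first expression increases in $t$, the second decreases, and they agree at $\eta$. This proves the formula.

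Now \eqref{eq:peak} follows from $a_\eta(\eta)^2=(\eta-s)(e-\eta)/m$, and \eqref{eq:edge} holds because $\omega(t)$ and $1/\omega(t)$ are at most $\sqrt3$ for central $t$. Finally,
\[
 \omega'(t)=\frac{m}{2\sqrt{(t-s)(e-t)}}\cdot\frac1{e-t}\ge\frac1m,
\]
and symmetrically $(1/\omega)'\le-1/m$. Integrating between $t$ and $\eta$ gives \eqref{eq:slope}.
\end{proof}

\section{Proof of the tensor deviation inequality}
\label{app:concentration}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Put $\xi=\langle y(X),u\rangle$ and $V=1+\xi^2$. Under $\mu$, the coordinates $y_1,\ldots,y_d$ are independent and symmetric, with
$\E_\mu\ee^{ty_j}=\sum_k(3t^2)^k/(2k+1)!\le\ee^{t^2/2}$ because $(2k+1)!\ge6^kk!$. Thus
\[
 \E_\mu\cosh(t\xi)=\cosh(tu_0)\prod_{j\ge1}\E_\mu\ee^{tu_jy_j}\le\ee^{t^2/2}.
\]
The standard averaging over $t\sim N(0,1/2)$ turns this into $\E_\mu\ee^{\xi^2/4}\le\sqrt2$. The density bound and Cauchy--Schwarz now give, respectively,
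\begin{equation}
 \E\,\ee^{V/4}\le2L,\qquad V\le1+\|y(X)\|_2^2\le3p .
 \label{eq:two-facts}
\end{equation}
By Proposition~\ref{prop:envelope}, $|Y|\le C_*V^{3/2}\le C_*\sqrt{3p}\,V$. For $|\lambda|\le(8C_*\sqrt{3p})^{-1}$ it follows that
\begin{equation}
 Y^2\ee^{|\lambda Y|}\le C_*^2V^3\ee^{V/8}\le C\ee^{V/4}.
 \label{eq:key}
\end{equation}
Taylor's formula gives $\ee^z\le1+z+z^2\ee^{|z|}/2$. Therefore
$\E\,\ee^{\lambda Y}\le1+\lambda\E Y+CL\lambda^2\le\ee^{\lambda\E Y+CL\lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Assume $w\ne0$, and let $T$ be the centered sum in \eqref{eq:bernstein}. With $c$ from Lemma~\ref{lem:mgf}, define $\lambda>0$ by
\[
 1/\lambda=\sqrt{L/\rho}\,\|w\|_2+\sqrt p\,\|w\|_\infty/c .
\]
Then $|\lambda w_i|\le c/\sqrt p$ for all $i$. For a fixed unit vector $u$, the lemma and independence give $\E\exp(\pm\lambda T[u,u,u])\le\exp(CL\lambda^2\|w\|_2^2)$. By Markov's inequality, outside an event of probability $2\ee^{-\rho}$,
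\begin{equation}
 |T[u,u,u]|\le CL\lambda\|w\|_2^2+\rho/\lambda
 \le C\bigl\{\sqrt{L\rho}\,\|w\|_2+\sqrt p\,\rho\,\|w\|_\infty\bigr\}.
 \label{eq:fixed-u}
\end{equation}

The unit sphere of $\R^p$ has a $\theta$-net of size at most $(1+2/\theta)^p$ \citep[Corollary~4.2.13]{vershynin2018}. Take such a net $\cN$ with $\theta=1/27$, so $|\cN|\le55^p$. For unit vectors $v_1,v_2,v_3$ and independent uniform signs $\sigma_j$, put $z=\sum_j\sigma_jv_j$. Symmetry of $T$ gives $6T[v_1,v_2,v_3]=\E_\sigma\{\sigma_1\sigma_2\sigma_3T[z,z,z]\}$, and $\|z\|_2\le3$. This yields the first inequality below. The second follows by replacing $u$ with its nearest net point, one argument at a time:
\[
 \|T\|_\inj\le\frac92\sup_{\|u\|_2=1}|T[u,u,u]|
 \le\frac92\Bigl\{\max_{u\in\cN}|T[u,u,u]|+\frac3{27}\|T\|_\inj\Bigr\}.
\]
Hence $\|T\|_\inj\le9\max_{u\in\cN}|T[u,u,u]|$. The probability that \eqref{eq:fixed-u} fails somewhere on $\cN$ is at most $2\cdot55^p\ee^{-\rho}\le\delta$.
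\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Put $E=\widehat C_{s,e}^t-C_{s,e}^t$. By Proposition~\ref{prop:score}, the score error is at most $S(E)\le\sqrt r\|E\|_\inj$. For the full method, apply Theorem~\ref{thm:bernstein} to each triple with $\delta/M$ in place of $\delta$.

For the diagonal method, use Hoeffding's inequality: a sum of independent variables with ranges of lengths $l_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_il_i^2)$ \citep{hoeffding1963}. Since $H_3(X)_{jjj}=\phi_3(X_j)\in[-\sqrt7,\sqrt7]$ and $\|w\|_2=1$, we get $\Pp(|E_{jjj}|>x)\le2\ee^{-x^2/14}$. A union bound over coordinates and triples finishes the proof.
\end{proof}

\begin{remark}[Logarithmic dependence on the density bound]
\label{rem:log}
Let $\Lambda=1+\log L$. By \eqref{eq:two-facts} and Jensen's inequality, $\E\,\ee^{V/(4\Lambda)}\le(2L)^{1/\Lambda}\le\ee$. For $|\lambda|\le c/(\Lambda\sqrt p)$, the calculation in \eqref{eq:key} gives $Y^2\ee^{|\lambda Y|}\le C\Lambda^3\ee^{V/(4\Lambda)}$. Thus Lemma~\ref{lem:mgf} holds with $(L,c)$ replaced by $(\Lambda^3,c/\Lambda)$, and Theorem~\ref{thm:bernstein} also holds with right side $C\{\Lambda^{3/2}\sqrt\rho\,\|w\|_2+\Lambda\sqrt p\,\rho\,\|w\|_\infty\}$.
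\end{remark}

\section{Proof of the recovery theorem}
\label{app:multiple}

Assume the hypotheses of Theorem~\ref{thm:multiple} and the event \eqref{eq:event}. Define the windows
\[
 B_0=\{0\},\qquad B_k=[\eta_k-R_k,\eta_k+R_k]\quad(1\le k\le K),\qquad B_{K+1}=\{n\}.
\]
Since $R_k\le h/16$ and $\Delta\ge4h/3$, the windows are disjoint, and each $\eta_k$ is at distance more than $9h/8$ from every window other than its own.

\begin{lemma}[Seeds and windows]
\label{lem:seeds}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt,topsep=2pt]
\item Every change is central in some active base seed.
\item Every active seed $(u,v]$ satisfies $B_k\subset(u,v)$ for some $1\le k\le K$.
\item Let $(u,v]$ be a base seed with $u<\eta_k<v$. Then $u-g$ and $v+g$ are within $9h/8$ of $\eta_k$, and every maximizer of $\widehat W_{u-g,v+g}^t$ over $u\le t\le v$ lies in $B_k$.
\end{enumerate}
\end{lemma}
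\begin{proof}
(a) The interval $[\eta_k-3h/4,\eta_k-h/4]$ contains a multiple $u$ of $\lfloor h/2\rfloor$. Then $(u,u+h]$ is a base seed whose only change is the central point $\eta_k$. By \eqref{eq:peak} and \eqref{eq:threshold},
$\widehat W_{u,u+h}^{\eta_k}\ge\kappa\sqrt{3h}/4-\eps>\kappa\sqrt h/4\ge\tau$.

(b) Suppose $(u,v)$ contains no whole window. The window of each change in $(u,v)$ then contains $u$ or $v$. So there are at most two such changes, and each is within $R_k$ of an endpoint. Every seed has length at least $h$, and $\kappa_kR_k=50\sqrt h\,\eps$. The triangle inequality for $S$ and \eqref{eq:edge} therefore give
$\widehat W_{u,v}^t\le2\cdot50\sqrt3\,\eps+\eps\le\tau$ for all central $t$. The seed is inactive.

(c) The distances from $\eta_k$ to $u-g$ and $v+g$ lie in $[g+1,g+h-1]\subset(h/8,9h/8)$. Thus the padded interval lies in $(0,n]$ and contains no other change, so its population score is $\kappa_ka_{\eta_k}(t)$. Its length is at most $2h$. For a maximizer $\widehat b$, \eqref{eq:event} and \eqref{eq:slope} give
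\[
 2\eps\ge\kappa_k\{a_{\eta_k}(\eta_k)-a_{\eta_k}(\widehat b)\}
 \ge\kappa_k\frac{h/8}{(2h)^{3/2}}\,|\widehat b-\eta_k| .
\]
Hence $|\widehat b-\eta_k|\le32\sqrt{2h}\,\eps/\kappa_k\le R_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiple}]
We show by induction on $j-i\ge1$ that a call with $s\in B_i$ and $e\in B_j$, together with its subcalls, reports one point in each $B_k$ with $i<k<j$, and nothing else. The theorem is the case $(i,j)=(0,K+1)$.

The windows contained in $(s,e)$ are exactly those with $i<k<j$. If $j=i+1$, there are none, and the call stops by (b). Otherwise each such $\eta_k$ is more than $9h/8$ from $s$ and $e$. By (a), $(s,e]$ contains an active base seed, so the selected seed $(u,v]$ is a base seed. By (b), $u<\eta_k<v$ for some $i<k<j$. By (c), $u^+=u-g$, $v^+=v+g$, and the reported point lies in $B_k$. The induction hypothesis for $(i,k)$ and $(k,j)$ applies to the two subcalls.
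\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Abdalla and Vershynin(2026)]{abdalla2026}
P.~Abdalla and R.~Vershynin.
On the dimension-free concentration of simple tensors via matrix deviation.
\emph{Journal of Theoretical Probability}, 39, 2026. arXiv:2506.09333.

\bibitem[Adamczak et~al.(2010)]{adamczak2010}
R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann.
Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles.
\emph{Journal of the American Mathematical Society}, 23:535--561, 2010.

\bibitem[Al-Ghattas et~al.(2025)]{alghattas2025}
O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso.
Sharp concentration of simple random tensors.
\emph{Information and Inference}, 14:iaaf029, 2025.

\bibitem[Bakhshizadeh et~al.(2023)]{bakhshizadeh2023}
M.~Bakhshizadeh, A.~Maleki, and V.~H. de~la Pe\~na.
Sharp concentration results for heavy-tailed distributions.
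\emph{Information and Inference}, 12, 2023. arXiv:2003.13819.

\bibitem[Baranowski et~al.(2019)]{baranowski2019}
R.~Baranowski, Y.~Chen, and P.~Fryzlewicz.
Narrowest-over-threshold detection of multiple change points and change-point-like features.
\emph{Journal of the Royal Statistical Society, Series B}, 81:649--672, 2019.

\bibitem[Bong and Kuchibhotla(2023)]{bong2023}
H.~Bong and A.~K. Kuchibhotla.
Tight concentration inequality for sub-Weibull random variables with generalized Bernstein Orlicz norm.
arXiv:2302.03850, 2023.

\bibitem[Fryzlewicz(2014)]{fryzlewicz2014}
P.~Fryzlewicz.
Wild binary segmentation for multiple change-point detection.
\emph{Annals of Statistics}, 42:2243--2281, 2014.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kov\'acs et~al.(2023)]{kovacs2023}
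S.~Kov\'acs, P.~B\"uhlmann, H.~Li, and A.~Munk.
Seeded binary segmentation: a general methodology for fast and optimal changepoint detection.
\emph{Biometrika}, 110:249--256, 2023.

\bibitem[Kuchibhotla and Chakrabortty(2022)]{kuchibhotla2022}
A.~K. Kuchibhotla and A.~Chakrabortty.
Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression.
\emph{Information and Inference}, 11:1389--1456, 2022.

\bibitem[Luo et~al.(2026)]{luo2026}
X.~Luo, C.~Xu, H.~Xu, C.~M. Madrid~Padilla, and D.~Wang.
Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond.
arXiv:2609.36594, 2026.

\bibitem[Mossel et~al.(2010)]{mossel2010}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
Noise stability of functions with low influences: invariance and optimality.
\emph{Annals of Mathematics}, 171:295--341, 2010.

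\bibitem[Nagaev(1979)]{nagaev1979}
S.~V. Nagaev.
Large deviations of sums of independent random variables.
\emph{Annals of Probability}, 7:745--789, 1979.

\bibitem[Tang et~al.(2026)]{tang2026}
R.~Tang, Y.~Han, and A.~R. Zhang.
Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation.
arXiv:2603.26029, 2026.

\bibitem[Tomioka and Suzuki(2014)]{tomioka2014}
R.~Tomioka and T.~Suzuki.
Spectral norm of random tensors.
arXiv:1407.1870, 2014.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Zhang and Chen(2026)]{zhang2026}
G.~Zhang and Z.~Chen.
High-dimensional nonparametric change-point detection via low-rank degree-three density projection.
arXiv:2608.15466, 2026.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy2024}
N.~Zhivotovskiy.
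Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\emph{Electronic Journal of Probability}, 29(13):1--28, 2024.

\end{thebibliography}

\end{document}
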